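# Half Acceleration in Nesterov's ODE with a Resetting Clock: Sharp Rates and Disturbance Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poveda and Li showed that Nesterov's ODE becomes uniformly asymptotically stable when its clock is persistently reset and the other states are left untouched. We ask how much acceleration survives. For smooth strongly convex costs with large condition number $\kappa$, we determine the worst-case exponential rate, up to absolute constants, for every choice of the reset parameters. The dynamics are fully accelerated on quadratics. On general costs, if the clock may double between resets, the best rate is $\kappa^{-3/4}$, halfway in exponent between gradient flow and Nesterov's method. The classical restart period gives only $\kappa^{-1}\log\kappa$. We also find the sharp order of the gain from gradient errors to the state. Finally, we show that random reset times recover the rate $\kappa^{-1/2}$ in a window where every deterministic schedule fails.

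## I. INTRODUCTION

We consider the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

where $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and the continuous-time model of Nesterov's method [1],

$$\ddot x+\frac3t\dot x+4c\nabla f(x)=0. \tag{2}$$

Poveda and Li [2] observed that (2) need not converge uniformly in the initial time, and proposed two hybrid regularizations. Their HAND-2 resets both the clock and the momentum. With $c=1/L$ and a period of order $\sqrt\kappa$, where $\kappa=L/\mu$, it converges at the accelerated rate $\kappa^{-1/2}$. Their HAND-1 resets only the clock. For this system they proved robust uniform global asymptotic stability, and an $O(1/t^2)$ bound before the first reset.

Later work gave bounds on each interval of flow [3] and extended the mechanism to games [4]. In discrete time, Fercoq and Qu [5, Thm. 1] restart at a convex combination of the main and auxiliary iterates. Their contraction factor becomes one when all the weight is on the auxiliary iterate, which is the analogue of the HAND-1 with a small initial clock. To our knowledge, neither the sharp rate of the HAND-1 nor any obstruction to its acceleration has been established.

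We obtain matching upper and lower bounds for all tunings. The obstruction is a resonance between the resets and the oscillations of the state on nearly conical costs. Such costs are known to be extremal for stationary momentum methods [6]–[8]. For the heavy-ball flow and Nesterov's method they change the constant in the accelerated rate, whereas here they change the power of $\kappa$. Our slow solutions use convex interpolation [9] and gradients defined by projections, as do the heavy-ball cycles of [10]. The new ingredient is a planar loop of prescribed duration that returns exactly to the minimizer with its velocity rotated by a right angle. Our use of random times follows an idea from Hamiltonian optimization [11], [12].

### Notation

The class of costs in (1) is $\mathcal F_{\mu,L}$. The minimizer is $x^*$, and $f^*=f(x^*)$. The distance from $z$ to a set $\mathcal A$ is $|z|_{\mathcal A}$, and $\Pi_K$ is the projection onto a closed convex set $K$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants. The positive constants $k_0,C_0,\kappa_0$ are also absolute.

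## II. ON THE DISSIPATION PROPERTIES OF THE RESETTING CLOCK

### A. The Hybrid Dynamics

Let $c>0$ and $0<T_{\min}<T_{\rm med}\le T_{\max}<\infty$. The HAND-1 has state $z=(x_1,x_2,\tau)$ and dynamics

$$\dot x_1=\frac2\tau(x_2-x_1),\quad \dot x_2=-2c\tau\big(\nabla f(x_1)+d\big),\quad\dot\tau=1,\qquad \tau\in[T_{\min},T_{\max}], \tag{3a}$$

$$x_1^+=x_1,\quad x_2^+=x_2,\quad\tau^+=T_{\min},\qquad\tau\in[T_{\rm med},T_{\max}]. \tag{3b}$$

The gradient error $d$ is zero unless stated otherwise. Solutions are indexed by the time $t$ and the number of jumps $j$. They may jump at any clock value in $[T_{\rm med},T_{\max}]$. The target set is $\mathcal A=\{x^*\}\times\{x^*\}\times[T_{\min},T_{\max}]$.

The analysis in [2] uses the function

$$V(z)=\tfrac12|x_2-x^*|^2+c\tau^2(f(x_1)-f^*). \tag{4}$$

With $D(x):=\langle\nabla f(x),x-x^*\rangle-(f(x)-f^*)\ge0$, it satisfies

$$\dot V=-2c\tau D(x_1),\qquad V^+-V=-c(\tau^2-T_{\min}^2)(f(x_1)-f^*). \tag{5}$$

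### B. Resonance with the Resets

For a nonsmooth cost, both losses in (5) can vanish along a nontrivial solution.

**Example 2.1.** Let $c=1$, $a=T_{\min}^2$, $b=T_{\max}^2$ and $f(x)=2|x|/(b-a)$ on $\mathbb R$. The arc

$$x_1=\frac{(\tau^2-a)(b-\tau^2)}{(b-a)\tau^2},\qquad x_2=\frac{a+b-2\tau^2}{b-a}$$

solves (3a) almost everywhere and joins $(0,1)$ to $(0,-1)$. After the reset, its negative returns to $(0,1)$. Thus every tuning has a periodic orbit for some convex cost. $\square$

Smoothness and strong convexity exclude such orbits. The question is how closely a cost in $\mathcal F_{\mu,L}$ can imitate them, at all the scales visited by a converging solution.

## III. SHARP RATES AND GAINS FOR THE HYBRID DYNAMICS

### A. Worst-Case Convergence Rates

For $T>T_{\min}$, let $\Delta=T-T_{\min}$ and define

$$\theta(T):=\max\Big\{\frac1{\sqrt\kappa},\ \frac1{1+cL\Delta^2}\Big\}, \tag{6}$$

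$$E_\theta(T):=\theta\log\frac{\theta+c\mu T^2}{\theta+c\mu T_{\min}^2},\qquad\Lambda_\theta(T):=\frac{E_\theta(T)}{\Delta}. \tag{7}$$

We write $E(T)$ and $\Lambda(T)$ when $\theta=\theta(T)$, and set $\Lambda^*:=\min_{T\in[T_{\rm med},T_{\max}]}\Lambda(T)$. All theorems are proved in Section VI.

**Theorem 3.1.** *For every tuning of the HAND-1, the following statements hold.*

*(a) There is $M_0$, depending only on $\mu$, $L$ and the tuning, such that for all $n$, all $f\in\mathcal F_{\mu,L}$ and all solutions,*

$$|z(t,j)|_{\mathcal A}\le M_0e^{-k_0\Lambda^*t}|z(0,0)|_{\mathcal A}.$$

*(b) If $\kappa\ge\kappa_0$, there are a finite $n$, a cost $f\in\mathcal F_{\mu,L}$ on $\mathbb R^n$, a complete solution with periodic resets, and $m_0>0$ such that*

$$|z(t,j)|_{\mathcal A}\ge m_0e^{-C_0\Lambda^*t}\qquad\text{for all }(t,j)\in\operatorname{dom}z.$$

*(c) For quadratic costs, item (a) holds with $\min_{T\in[T_{\rm med},T_{\max}]}\Lambda_1(T)$ in place of $\Lambda^*$.* $\square$

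Hence $\Lambda^*$ is the worst-case rate up to absolute constants, and a single cost attains it for all time. The slow decay also concerns $x_1$, because $x_2-x^*$ is the tail integral of $2c\tau\nabla f(x_1)$. Mollification preserves $\mathcal F_{\mu,L}$ and approximates solutions on finite horizons. The uniform bound (a) is therefore sharp even over $C^\infty$ costs.

Since $\Lambda_\theta(T)$ is the mean of $2c\mu\theta\tau/(\theta+c\mu\tau^2)$ over $[T_{\min},T]$, we have

$$\frac{c\mu\theta T}{\theta+c\mu T^2}\le\Lambda_\theta(T)\le\min\Bigg\{2c\mu T,\ \frac{2\theta\sqrt{c\mu}}{\sqrt{\theta+c\mu T_{\min}^2}}\Bigg\}. \tag{8}$$

We now take $c=1/L$, so that the gradient flow $\dot x=-c\nabla f(x)$ has rate $1/\kappa$.

**Corollary 3.2.** *Let $c=1/L$ and $\kappa\to\infty$.*

*(a) Among tunings with $T_{\max}\ge2T_{\min}$, the best worst-case rate has order $\kappa^{-3/4}$. It is attained by $T_{\rm med}=T_{\max}=\kappa^{1/4}$.*

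*(b) If $T_{\min}\le1$ and $T_{\rm med}=T_{\max}\asymp\sqrt\kappa$, the worst-case rate has order $\kappa^{-1}\log\kappa$, while the rate on quadratics is $\gtrsim\kappa^{-1/2}$.*

*(c) The worst-case rate is $\gtrsim\kappa^{-1/2}$ if and only if $T_{\max}\asymp\sqrt\kappa$ and $T_{\max}-T_{\min}\lesssim1$.* $\square$

To obtain the upper bound in (a), apply (8) with $T=T_{\max}$. Its first upper bound handles $T\le\kappa^{1/4}$. Its second handles larger $T$, for which $\theta(T)\le4\kappa^{-1/2}$. The remaining claims follow directly from (6)–(8).

The tunings in (c) have a nearly frozen clock, so they are approximations of the heavy-ball flow with constant damping. No other tuning accelerates all solutions.

### B. Robustness to Gradient Errors

Let $\Gamma$ be the supremum of $\limsup_{t\to\infty}|z(t,j)|_{\mathcal A}/\|d\|_\infty$ over all dimensions, all costs in $\mathcal F_{\mu,L}$, all nonzero bounded measurable errors $d$, and all complete solutions.

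**Theorem 3.3.** *Let $\kappa\ge\kappa_0$, $T_{\rm med}=T_{\max}=T$ and $c\mu T^2\le e^{\sqrt\kappa}$. Then*

$$\Gamma\asymp\frac{c(T^2-T_{\min}^2)}{E(T)}\asymp\frac{cT}{\Lambda(T)}. \tag{9}$$

$\square$

For $c=1/L$ and $T_{\min}\le1$, the choice $T=\kappa^{1/4}$ gives $\Gamma\asymp1/\mu$, as for gradient flow. The choice $T=\sqrt\kappa$ gives $\Gamma\asymp\sqrt\kappa/(\mu\log\kappa)$. Longer periods extend the transient $O(1/t^2)$ bound of [2], but beyond the order $\kappa^{1/4}$ they worsen both the long-run rate and the gain.

## IV. RECOVERING ACCELERATION VIA RANDOM RESETS

The resonance requires $x_1$ to be near $x^*$ at the resets. This suggests using the freedom in (3b) to vary the reset times. Let $T_j$ be the clock value at the $j$th jump, and let $V_j$ be the value of (4) just after it. Solutions start with $\tau=T_{\min}$ and $V=V_0$.

**Theorem 4.1.** *Let $T_{\max}=(c\mu)^{-1/2}$, $T_{\rm med}=T_{\max}/\sqrt2$ and $T_{\min}\le T_{\max}/2$.*

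*(a) Let $\kappa\ge\kappa_0$. For every $J$ and every prescribed $T_1,\dots,T_J\in[T_{\rm med},T_{\max}]$, there are $n$, $f\in\mathcal F_{\mu,L}$ and a solution with these resets such that*

$$V_J\ge\exp\big(-C_0J\kappa^{-1/2}\log\kappa\big)V_0>0.$$

*(b) If the $T_j^2$ are independent and uniform on $[T_{\rm med}^2,T_{\max}^2]$, then for every $f\in\mathcal F_{\mu,L}$ and every initial $(x_1,x_2)$,*

$$\mathbb E V_j\le(1-k_0)^jV_0.$$

$\square$

With $c=1/L$, random resets give the rate $\kappa^{-1/2}$. Every schedule fixed in advance in the same window has worst-case rate $O(\kappa^{-1}\log\kappa)$, however irregular it is.

## V. CONCLUSIONS

We determined the order of the worst-case rate and of the disturbance gain of Nesterov's ODE with a resetting clock. When the clock may double, the best period has order $\kappa^{1/4}$ and yields half acceleration. Random reset times restore full acceleration without changing the jump map. The dimension of our slow examples depends on the parameters, and the sharp rate in a fixed low dimension remains open.

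## VI. PROOFS

After a translation and a rescaling of time, assume $x^*=0$, $f^*=0$ and $c=1$. Write

$$x=x_1,\quad y=x_2,\quad g=\nabla f(x),\quad s=\tau^2,\quad a=T_{\min}^2,\quad\epsilon=\kappa^{-1/2}.$$

A prime denotes $d/ds$. With $u=sx$, the flow becomes

$$x'=\frac{y-x}s,\quad y'=-g-d,\qquad\text{equivalently}\qquad u'=y,\quad u''=-g-d. \tag{10}$$

A *period* is a flow from $s=a$ to $s=b=T^2$, followed by a jump. Strong convexity and smoothness give

$$D\ge\frac\mu2|x|^2,\qquad D\ge\frac{|g|^2}{2L},\qquad\text{and hence}\qquad f+D=\langle g,x\rangle\le\frac{2D}\epsilon. \tag{11}$$

If $\theta(T)>\epsilon$, then (6) and $b\le2a+2\Delta^2$ give

$$\mu\Delta^2\le\epsilon,\qquad\theta+\mu b\le3(\theta+\mu a)\quad\text{for all }\theta\ge\epsilon. \tag{12}$$

### A. Proof of Theorem 3.1, Items (a) and (c)

**Lemma 6.1.** *Let $\theta=\theta(T_{\max})$, or let $\theta=1$ if $f$ is quadratic. There is a function $U$ with*

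$$\tfrac38|y|^2+af\le U\le|x|^2+|y-x|^2+sf$$

*that does not increase at jumps and satisfies $(\sqrt U)'\le\|d\|_\infty$. Its values $U_0,U_1$ before and after a period satisfy*

$$\sqrt{U_1}\le e^{-E_\theta(T)/160}\sqrt{U_0}+3(b-a)\|d\|_\infty. \tag{13}$$

*Proof.* Let $H=\frac12|y-x|^2-\frac12|y|^2$, which is unchanged at jumps. For $d=0$,

$$V'=-D,\qquad H'=f+D-|y-x|^2/s.$$

Both choices of $U$ below satisfy the stated bounds and $|\nabla_yU|^2\le2U$. Thus $d$ adds at most $\sqrt{2U}|d|$ to $U'$.

*Case 1: $\theta=\epsilon$, or $f$ is quadratic and $\theta=1$.* Then $f+D\le2D/\theta$. Take $U=V+\theta H/4$. For $d=0$,

$$U'\le-\frac D2-\frac{\theta|y-x|^2}{4s}\le-\frac14\,\frac{\mu\theta}{\theta+\mu s}\,U,$$

where we used $U\le(2/\mu+2s/\theta)D+|y-x|^2$. Adding the contribution of $d$ and integrating gives (13).

*Case 2: $\theta=\theta(T_{\max})>\epsilon$.* Take

$$U=V+\frac\theta8\big(H-(s-a)f\big),\qquad W=\frac D2+\frac{\theta|y-x|^2}{16s}.$$

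We have $f'=\langle g,y-x\rangle/s$ and $L(s-a)^2/s\le4(1/\theta-1)$. Young's inequality and (11) yield

$$(s-a)|f'|\le\frac{|y-x|^2}{2s}+4\Big(\frac1\theta-1\Big)D\le\frac8\theta W. \tag{14}$$

The first inequality gives $U'\le-W+\sqrt{2U}|d|$. The jump lowers $U$ by $(1-\theta/8)(b-a)f(x(b))$. Let $\mathcal D$ be the sum of this decrease and $\int_a^bW$.

Integration by parts and (14) give

$$\int_a^bf=(b-a)f(x(b))-\int_a^b(s-a)f'\le\frac8\theta\mathcal D.$$

By (12) and $E_\theta(T)\le\mu\theta(b-a)/(\theta+\mu a)$,

$$\int_a^bU\le\Big(\frac4\mu+\frac{24b}\theta\Big)\mathcal D\le\frac{72(b-a)}{E_\theta(T)}\mathcal D.$$

Put $\hat d=(b-a)\|d\|_\infty$. Throughout the period, $\sqrt{U_1}-\hat d\le\sqrt U\le\sqrt{U_0}+\hat d$. Therefore

$$\Big(1+\frac{E_\theta(T)}{72}\Big)\big(\sqrt{U_1}-\hat d\big)_+^2\le U_1+\mathcal D\le\big(\sqrt{U_0}+2\hat d\big)^2.$$

Since $E_\theta(T)\le\log3$ by (12), inequality (13) follows. $\blacksquare$

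Iterating (13) proves item (c). The incomplete periods at the two ends are absorbed in $M_0$.

For item (a), it remains to show that $\Lambda_\theta(T)\ge\Lambda^*/7$ for $\theta=\theta(T_{\max})$ and $T\in[T_{\rm med},T_{\max}]$. This is clear if $\theta(T)=\theta$. Otherwise $\theta(T)>\epsilon$, so (12) applies. If $\mu T^2\le\theta$, then (8) gives $\Lambda_\theta(T)\ge\mu T/2\ge\Lambda(T)/4$. If $\mu T^2>\theta$, then (8) and (12) give $\Lambda_\theta(T)\ge\theta/(2T)$ and $\Lambda(T_{\max})\le2\sqrt3\,\theta/T$. $\blacksquare$

### B. Construction of Resonant Solutions

We use the interpolation theorem [9, Thm. 4]. A family of triples $(X,g,F)$ satisfies $F=f(X)$ and $g=\nabla f(X)$ for some $f\in\mathcal F_{\mu,L}$ if every ordered pair satisfies

$$Q:=F-\hat F-\langle\hat g,X-\hat X\rangle-\frac\mu2|X-\hat X|^2-\frac{|g-\hat g-\mu(X-\hat X)|^2}{2(L-\mu)}\ge0. \tag{15}$$

The theorem is stated for finite families. It extends to arbitrary families in $\mathbb R^n$ by applying Arzelà–Ascoli along a countable dense subfamily.

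We fix a small absolute constant $\delta$, then a large absolute constant $M$, and finally $\kappa_0$. Assume $\kappa\ge\kappa_0$ and put $L_1=L/8$. For an interval $I=[\sigma,\bar\sigma]\subset(0,\infty)$ of length $S$, define

$$\chi=\chi(I):=\frac{\mu S^2}{\bar\sigma}+\frac{\bar\sigma}{LS^2}.$$

**Lemma 6.2 (scalar arcs).** *If $\chi\le4\delta$, there is $G=(2+O(\chi))/S$ such that the solution of*

$$u''=-2\mu u/s-\min\{L_1u/s,\,G\},\qquad u(\sigma)=0,\quad u'(\sigma)=1 \tag{16}$$

*is positive inside $I$ and vanishes at $\bar\sigma$. Moreover, $u'=1-2(s-\sigma)/S+O(\chi)$, the function $\xi=u/s$ is unimodal with $\xi\le S/\bar\sigma$, and $\rho:=-u'(\bar\sigma)$ satisfies $0<\log(1/\rho)\lesssim\chi S/\bar\sigma$.*

*Proof.* Let $GS\in[1.9,2.1]$. While $u\ge0$ and $s\le\sigma+2S$, concavity gives $u\le s-\sigma$. Thus $u/s\le2S/\bar\sigma$ and $s\le2\bar\sigma$, so

$$0\le-u''\le G+4\chi/S,\qquad -u''\ge G\quad\text{whenever }u\ge34\chi S.$$

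The first estimate shows that $u\ge34\chi S$ on $[\sigma,\sigma+2/G]$, except within $O(\chi S)$ of its ends. Integrating gives $u'=1-G(s-\sigma)+O(\chi)$, and a simple first zero at $\sigma+2/G+O(\chi S)$. This zero depends continuously on $G$, so some $G=(2+O(\chi))/S$ places it at $\bar\sigma$.

On $I$ we have $\xi\le1-\sigma/s\le S/\bar\sigma$. Unimodality follows from $(s^2\xi')'=su''<0$. Finally, (5) for the scalar potential in (16) gives

$$0<1-\rho^2=\int_I\Big(2\mu\xi^2+\frac{\min\{L_1\xi,G\}^2}{L_1}\Big)ds\lesssim\frac{\chi S}{\bar\sigma}.\qquad\blacksquare$$

**Planar loops.** Let $\chi(I)<\delta$. Each half of $I$ then has $\chi<4\delta$. Let $(G_0,\rho_0)$, $(G_1,\rho_1)$, $(G_2,\rho_2)$ belong to the arcs on $I$, its first half and its second half, respectively.

Let $u_0$ be the arc on $I$. Let $u_1$ be the arc on the first half, continued by $-\rho_1$ times the arc on the second half. Put $\xi_i=u_i/s$. Choose weights with $w_0+w_1=1$ and $w_0\rho_0=w_1\rho_1\rho_2$. Up to errors $O(\delta)$,

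$$w_0=w_1=\tfrac12,\qquad SG_0=2,\qquad SG_1=SG_2=4.$$

Given a speed $r>0$ and orthonormal vectors $e,\bar e$, define

$$A_0=\sqrt{w_0}\,e-\sqrt{w_1}\,\bar e,\qquad A_1=\sqrt{w_1}\,e+\sqrt{w_0}\,\bar e,$$

$$u=r\big(\sqrt{w_0}\,u_0A_0+\sqrt{w_1}\,u_1A_1\big),$$

$$K=\big\{v:\ \langle v,A_0\rangle\le r\sqrt{w_0}\,G_0,\ \ -r\sqrt{w_1}\,\rho_1G_2\le\langle v,A_1\rangle\le r\sqrt{w_1}\,G_1\big\}.$$

This *loop* vanishes exactly at the ends of $I$. With $x=u/s$ and $q=\sqrt{\rho_0\rho_1\rho_2}$, it satisfies

$$u''=-2\mu x-\Pi_K(L_1x),\quad u'(\sigma)=re,\quad u'(\bar\sigma)=qr\bar e,\quad0<\log\frac1q\lesssim\frac{\chi S}{\bar\sigma}. \tag{17}$$

For Theorem 3.3 we also need slightly dilated points. For $s\in I$ and $1\le\phi\le3/2$, put

$$X=\phi x(s),\qquad p=\Pi_K(L_1X),\qquad\nu=X-p/L_1.$$

The *data* of the loop are the triples

$$(X,g,F)=\Big(X,\ 2\mu X+p,\ \mu|X|^2+\langle p,X\rangle-\frac{|p|^2}{2L_1}\Big).$$

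They include $(0,0,0)$. Since $0\in K$, we have $|p|\le L_1|X|$, $|\nu|\le|X|$ and $\langle\nu,p\rangle\ge0$.

**Lemma 6.3.** *Let $\omega=r/S$.*

*(i) $K$ contains every vector whose projection onto $\operatorname{span}(e,\bar e)$ lies in $[-3.9,1.9]\,\omega e$ or in $[-1.9,3.9]\,\omega\bar e$.*

*(ii) $\langle p,e\rangle\in[-1.1,3.1]\,\omega$ and $\langle p,\bar e\rangle\in[-3.1,1.1]\,\omega$.*

*(iii) Either $|p|\ge\omega$, or $p\in\mathbb R_{\ge0}e$, or $p\in\mathbb R\bar e$.*

*(iv) $|X|\le2rS/\bar\sigma$ and $\langle\nu,\bar e\rangle\le0$.*

*Proof.* Item (i) follows by substitution in the definition of $K$.

Let $\pi_0=\min\{L_1\phi\xi_0,G_0\}$, and let $\pi_1$ be the projection of $L_1\phi\xi_1$ onto $[-\rho_1G_2,G_1]$. Then

$$p=r(w_0\pi_0+w_1\pi_1)e+r\sqrt{w_0w_1}(\pi_1-\pi_0)\bar e.$$

If $\pi_0=G_0$, this gives (ii), and $|p|\ge r\sqrt{w_0}G_0\ge\omega$.

Otherwise $s$ is within $O(\delta S)$ of an endpoint. By unimodality, $L_1\xi_0<G_0$ between $s$ and that endpoint. There the slope estimates give $|u_1|=(1+O(\delta))u_0$, so neither coordinate is saturated and $p=L_1X$. Both $u_i$ solve

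$$u''=-(2\mu+L_1)u/s \tag{18}$$

and vanish at that endpoint, so they are proportional. By (17), $p$ is a nonnegative multiple of $e$ or of $-\bar e$. Its norm is at most $(2+O(\delta))\omega$. This proves (ii) and (iii).

The bound on $|X|$ follows from $|\xi_i|\le S/\bar\sigma$. Next,

$$\langle\nu,\bar e\rangle=r\sqrt{w_0w_1}\big[(\phi\xi_1-\pi_1/L_1)-(\phi\xi_0-\pi_0/L_1)\big].$$

This is nonpositive if $L_1\phi\xi_1\le G_1$. In the remaining case, $s$ lies in the first half of $I$ and $L_1\xi_1(s)>G_0$. Since $\pi_1=G_1\ge\pi_0$, it suffices to prove $u_1(s)\le u_0(s)$.

The two arcs agree until the first point $s_0$ where $L_1\xi_0=G_0$. By unimodality, $L_1\xi_1\ge G_0$ on $[s_0,s]$. Thus $v=u_0-u_1$ satisfies $v''+2\mu v/s\ge0$ there, with $v(s_0)=v'(s_0)=0$. Let $\psi$ solve $\psi''+2\mu\psi/s=0$ with $\psi(\sigma)=0$ and $\psi'(\sigma)=1$. The bound $\psi\le s-\sigma$ gives $\psi'\ge1-2\chi>0$ on $I$. Hence $(v'\psi-v\psi')'\ge0$, so $v/\psi$ is nondecreasing and $v\ge0$. $\blacksquare$

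Call a sequence of intervals $I_k$ *admissible* if, for each $k$, we have $\chi(I_k)<\delta$ and

$$\frac1{1.1}<\frac{S_{k+1}}{S_k}<1.1\qquad\text{or}\qquad S_kS_{k+1}<\frac{\bar\sigma_k}{2L}. \tag{19}$$

**Lemma 6.4 (chains of loops).** *Let the $I_k$ be admissible, let the $e_k$ be orthonormal, and let $r_{k+1}/r_k\in[1/1.1,1.1]$. Form the loop on $I_k$ with $(r,e,\bar e)=(r_k,e_k,e_{k+1})$. Then any two triples from these loops satisfy $Q\ge\frac\mu4|X-\hat X|^2$. The same holds for a cyclic chain of at least three loops.*

*Proof.* We first show that

$$\langle\nu,\hat p-p\rangle\le\frac{|\hat p-p|^2}{4L_1}. \tag{20}$$

Suppose $p$ comes from loop $k$. The left side is nonpositive whenever $\hat p\in K_k$. This covers two triples from the same loop. It also covers loops that are not neighbors, since their planes are orthogonal.

Now let $\hat p$ come from loop $k+1$. Under the first alternative of (19), $\omega_{k+1}/\omega_k\in[4/5,5/4]$. Lemma 6.3(i)–(ii) gives $\hat p\in K_k$ and $p\in K_{k+1}$, which proves (20) in both orders.

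Under the second alternative,

$$L_1|X|\le R:=2L_1r_kS_k/\bar\sigma_k\le\omega_{k+1}/5.$$

Thus $p\in K_{k+1}$, which settles the reverse order. For (20), apply Lemma 6.3(iii) to $\hat p$:

- If $|\hat p|\ge\omega_{k+1}$, then $|\hat p-p|\ge4R\ge4L_1|\nu|$, and Cauchy–Schwarz applies.
- If $\hat p\in\mathbb R_{\ge0}e_{k+1}$, then $\langle\nu,\hat p\rangle\le0\le\langle\nu,p\rangle$ by item (iv).
- If $\hat p\in\mathbb Re_{k+2}$, then $\hat p\in K_k$.

Finally, direct expansion gives

$$F-\hat F-\langle\hat g,X-\hat X\rangle=\mu|X-\hat X|^2+\frac{|p-\hat p|^2}{2L_1}-\langle\nu,\hat p-p\rangle\ge\mu|X-\hat X|^2+\frac2L|p-\hat p|^2.$$

The last fraction in (15) is at most $(\mu^2|X-\hat X|^2+|p-\hat p|^2)/(L-\mu)$. The claim follows for $\kappa\ge5$. $\blacksquare$

Set $\theta_0=\delta/6$ and $m=\epsilon/\mu=1/(\epsilon L)$. We take $\kappa_0$ large enough that $\epsilon<\theta_0$.

**Lemma 6.5 (partitions).** *Suppose $\theta=\theta(T)<\theta_0$ and $\mu b>\theta/4$. Then $[a,b]$ has a partition $I_1,\dots,I_N$ whose periodic repetition is admissible, and*

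$$\sum_{k=1}^N\chi(I_k)S_k/\bar\sigma_k\lesssim E(T). \tag{21}$$

*If $\theta>\epsilon$, one can take $N=1$. If $\theta=\epsilon$, one can take $S_k\le\sqrt{m(b+m)}$. Given $B$, the partitions for all $b\in[B/2,B]$ with $\theta=\epsilon$ can be chosen so that every concatenation of them is admissible.*

*Proof.* If $\theta>\epsilon$, use the single interval $[a,b]$. Since $\Delta^2\le(b-a)^2/b\le4\Delta^2$, equations (6) and (12) give $\chi\le6\theta<\delta$. Also

$$E(T)\ge\frac{\mu\theta(b-a)}{\theta+\mu b}\ge\frac{\theta(b-a)}{5b}, \tag{22}$$

which proves (21).

Let $\theta=\epsilon$, so that $b\ge\Delta^2\ge m/2$. Put $\gamma=1/200$, $h=\sqrt{B/L}$ and $\ell_0(s)=\gamma_0\sqrt{m(s+m)}$. Choose $\gamma_0\in\{\gamma,\gamma M^{-3}\}$ so that $\ell_0(a)\notin(M^{-2}h,Mh)$. Define

$$\ell_*=\max\{\ell_0(a),Mh\},\qquad\ell(s)=\min\{\ell_0(s),\ \ell_*+\gamma(b-s)\}.$$

The function $\ell$ is $\gamma$-Lipschitz, and $\int_a^bds/\ell\ge\Delta/(\gamma\sqrt{3m})>80$. Divide $[a,b]$ into $N=\lceil\int_a^b ds/\ell\rceil$ pieces of equal mass for $ds/\ell$. Each mass lies in $[0.98,1]$, and $\log\ell$ varies by at most $\gamma$ on each piece. Hence

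$$0.97\,\ell(s)\le S_k\le1.01\,\ell(s)\qquad(s\in I_k).$$

The first alternative of (19) therefore holds within a partition. If $\ell_0(a)\ge Mh$, then $\ell(a)=\ell(b)=\ell_0(a)$, so it also holds across resets. Otherwise, across a reset, $S_kS_{k+1}\le1.03h^2/M<b/(2L)$, which is the second alternative.

The bounds $S_k\le\bar\sigma_k$ and $S_k^2\le m(\bar\sigma_k+m)$ give

$$\frac{\mu S_k^2}{\bar\sigma_k^2}\le\frac{4\epsilon}{\bar\sigma_k+m}.$$

Also $\bar\sigma_k/(LS_k^2)\le1.1\max\{\epsilon/\gamma_0^2,M^{-2}\}$. Thus $\chi(I_k)<\delta$ for large $M$ and $\kappa_0$.

The sum in (21) is at most a constant times

$$\int_a^b\Big(\frac\epsilon{s+m}+\frac1{L\ell^2}\Big)ds\lesssim\epsilon\log\frac{b+m}{a+m}+\frac1L\min\Big\{\frac1{\ell_*},\frac{b-a}{\ell_*^2}\Big\}.$$

The first term is $E(T)$. Since $\ell_*\ge\gamma_0\sqrt{m(a+m)}$, the second is $\lesssim\epsilon\min\{1,(b-a)/(a+m)\}\lesssim E(T)$. $\blacksquare$

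### C. Proof of Theorem 3.1, Item (b)

Reset periodically at a value $T$ with $\Lambda(T)=\Lambda^*$, and write $\theta=\theta(T)$ and $E=E(T)$. We need a solution whose logarithmic decay per period is $O(E)$.

*Case 1: $\mu b\le\theta/4$.* Take $f=\mu x^2/2$ on $\mathbb R$ and start at $x=y=1$. The ratio $R=y/x$ satisfies $R'=-\mu+R(1-R)/s$, so $[1/2,1]$ is invariant. Hence $y'\ge-2\mu y$. The decay per period is at most $2\mu(b-a)\le5E/2$, by the first inequality in (22).

*Case 2: $\mu b>\theta/4$ and $\theta\ge\theta_0$.* Here $\Delta^2/b\le4/(\kappa\theta_0^2)\le1/4$, so $a\ge b/4$. Take $f=\mu|x|^2/2$ on $\mathbb C\cong\mathbb R^2$. By Liouville's formula, the scalar period matrix of (10) has determinant $a/b$. One of its eigenvalues therefore has modulus $(a/b)^\beta$ with $\beta\le1/2$, and $\beta>0$ by item (a). The corresponding Floquet solution has decay at most $\frac12\log(b/a)\le2(b-a)/b\lesssim E$, by (22).

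*Case 3: $\mu b>\theta/4$ and $\theta<\theta_0$.* Let $a=s_0<\dots<s_N=b$ be the partition of Lemma 6.5. Concatenate loops with $r_{k+1}=q_kr_k$. By (17), both $x$ and $y$ are continuous, including at the resets. By (21), the decay per period is $O(E)$.

This chain uses infinitely many basis vectors. To reuse them, we first arrange that the solution avoids the origin. Fix a small $\zeta>0$ and alternate two kinds of periods.

In the first kind, use the nodes $a,s_1-\zeta,\dots,s_N-\zeta$, and continue from $b-\zeta$ to $b$ by (18). After the jump, extend the state backward from $a$ by (18). This extension vanishes at a point $\tilde a<a$. As $\zeta\to0$, we have $\tilde a\to a$, and the ratio of the speeds at $\tilde a$ and $b-\zeta$ tends to one.

In the second kind, use the nodes $\tilde a,s_1,\dots,s_N$ with this initial speed, and enter the first loop at $s=a$.

For small $\zeta$, the intervals remain admissible, since the conditions are strict. The connecting piece on $[b-\zeta,b]$ visits only triples from the initial linear segment of the next loop. Lemma 6.4 therefore applies to all visited triples.

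Every two periods, the solution repeats up to a shift of basis and a factor $\bar q^{\,2}$. We have $\bar q<1$ by (5), applied to each piece, and $\log(1/\bar q)\lesssim E$ for small $\zeta$. The zeros of $x$ in the two kinds of periods are disjoint. Consequently the direct sum

$$\mathbf x(s,j)=\big(x(s,j),\,x(s,j+1)\big)$$

never vanishes, and $|\mathbf x(s,j)|/\bar q^{\,j}$ is bounded above and below by positive constants. Assign to $\mathbf x$ the direct sum of the gradients and the sum of the values. Since $Q$ is additive, the conclusion of Lemma 6.4 holds for these triples and the origin.

All triples satisfy $|g|\le L|X|$ and $|F|\le L|X|^2$. Against the origin, $Q\ge\mu|X|^2/4$ in both orders. Thus $Q\ge0$ in both orders whenever $|\hat X|/|X|$ is below a constant depending only on $\mu,L$, whatever the inner products between the two triples. This covers all pairs more than some number $J$ of periods apart.

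Now identify $e_{k+n_0}$ with $e_k$, where $n_0>(J+3)N$. For pairs at most $J$ periods apart, no inner product changes. Hence (15) holds for all pairs in $\mathbb R^{2n_0}$. The interpolating cost has minimizer $0$, and $\mathbf x$ gives the required solution. $\blacksquare$

### D. Proof of Theorem 3.3

The assumption on $T$, together with (12), implies $E\le2$. Iterating (13) gives $\limsup\sqrt U\lesssim(b-a)\|d\|_\infty/E$, which bounds $y$. The equation $x'=(y-x)/s$ gives $\limsup|x|\le\limsup|y|$. This proves the upper bound.

For the lower bound, consider the three cases of Section VI-C.

In Case 1, a constant error produces the equilibrium $x=y=-d/\mu$. Hence $\Gamma\ge1/\mu\gtrsim(b-a)/E$.

In Case 2, take the Floquet solution and set

$$\phi=(b/a)^{j\beta}(s/a)^\beta,\qquad\tilde x=\phi x,\qquad\tilde y=\phi(y+\beta x).$$

This pair is continuous at jumps and has periodic norm. It solves (10) with $d=-\beta(2\tilde y-(1+\beta)\tilde x)/s$. Thus $\Gamma\gtrsim a\gtrsim(b-a)/E$.

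In Case 3, use the partition of Lemma 6.5 and define $\eta>0$ by

$$\eta(b-a)=\sum_{k=1}^N\log(1/q_k)\lesssim E.$$

If $N=1$, then $\eta S_1=O(\delta)$. Otherwise $\theta=\epsilon$, and $\eta S_k=O(\epsilon)$ because $E/(b-a)\le\epsilon/\sqrt{(a+m)(b+m)}$.

Set $r_{k+1}=e^{\eta S_k}q_kr_k$. These speeds are periodic, so we may form a cyclic chain of $3N$ loops. By Lemma 6.4, its data are interpolated by some $f\in\mathcal F_{\mu,L}$ on $\mathbb R^{3N}$.

On loop $k$, put $\tilde u=\phi u$ with $\phi=e^{\eta(s-\sigma_k)}\le3/2$. These arcs join into a periodic solution of (10) with

$$d=\phi\,\Pi_{K_k}(L_1x)-\Pi_{K_k}(L_1\phi x)-\phi(2\eta u'+\eta^2u).$$

In the coordinates $A_0,A_1$, the projection is a clipping, so the first difference has norm at most $(\phi-1)|\Pi_{K_k}(L_1x)|\lesssim\eta r_k$. The last term is also $O(\eta r_k)$, since $|u'|\le r_k$ and $|u|\le r_kS_k$. At the nodes, $|\tilde u'|=r_k$. Therefore $\Gamma\gtrsim1/\eta\gtrsim(b-a)/E$. $\blacksquare$

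### E. Proof of Theorem 4.1

Let $B=1/\mu$. Then $a\le B/4$, and every reset occurs at some $b\in[B/2,B]$.

For item (a), large $\kappa$ gives $\theta(T_j)=\epsilon$ and $E(T_j)\le\epsilon\log(1+\sqrt\kappa)$. Concatenate the partitions of Lemma 6.5 for the $J$ periods, and form the chain with $r_{k+1}=q_kr_k$. Lemma 6.4 and (15) supply the cost. Since $V=r_k^2/2$ at the nodes, (17) and (21) prove the claim.

For item (b), condition on the state at the start of a period and continue the flow to $s=B$. Let $I=[B/2,3B/4]$. By (5), the expected decrease of $V$ over the period is

$$\mathcal D=\mathbb E\Big[\int_a^bD\,ds+(b-a)f(x(b))\Big]\ge\frac12\int_a^{3B/4}D\,ds+\frac12\int_If\,ds.$$

We use a virial identity, as in [12]. From (10), $(|u|^2/2)''=|y|^2-s(f+D)$, and so

$$V=\tfrac14(|u|^2)''+\tfrac s2(3f+D).$$

Take a smooth probability density $\psi$, supported inside $I$, with $\psi\lesssim B^{-1}$ and $|\psi''|\lesssim B^{-3}$. The function $V$ is nonincreasing, and $|u|^2\le2B^3D$ by (11). Integrating by parts twice gives

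$$V(3B/4)\le\int_I\psi V\,ds\lesssim\int_I(f+D)\,ds\lesssim\mathcal D.$$

Hence $V(a)=V(3B/4)+\int_a^{3B/4}D\,ds\lesssim\mathcal D$. Each period thus removes an absolute fraction of $V$ in conditional expectation, and iteration proves item (b). $\blacksquare$
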